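# The Price of Optimally Exploiting a $d$-Separator Is $T^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable that $d$-separates the intervention from the reward can reduce regret in a bandit problem, by an amount that depends on its interventional marginals. Bilodeau, Wang, and Roy asked how small the worst-case regret of an algorithm can be if, under $d$-separation, it is minimax optimal for every family of marginals. Their algorithm HAC-UCB guarantees roughly $T^{3/4}$. Later work reached $\sqrt T$, but required optimality only for the hardest marginals. In this work, we show that with $K$ actions and $T\ge K^2$ rounds, the answer to the question as posed is $\Theta(\sqrt K\,T^{3/4})$, even for two actions and a binary variable. We deduce this from the Pareto frontier of each family of marginals, which we determine up to universal constants in terms of its minimax regret and its total variation diameter. We also find the price when the marginals are approximate. For fixed $K$, the rate $T^{3/4}$ persists up to errors of order $T^{-1/4}$ if the variable is binary, and $T^{-1/2}$ otherwise.

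## 1 Introduction

Suppose that an experimenter believes their interventions affect an outcome only through an observed variable $Z$. If so, data collected under one intervention can be used to evaluate the others. The belief may be wrong, and checking it requires performing interventions that it predicts to be harmful. How much protection can the experimenter buy without giving up the advantage that $Z$ offers?

Bilodeau, Wang, and Roy [5] study this question for bandits with $K$ actions, $T$ rounds, and a variable $Z$ taking $n$ values, whose law $q_a$ under each action $a$ is known. They call an environment *conditionally benign* if the law of the reward given $Z$ does not depend on the action. Their algorithm HAC-UCB has regret $\tilde O(\sqrt{nT})$ in such environments and $\tilde O(\sqrt{Kn}\,T^{3/4})$ in all others. They ask whether $T^{3/4}$ is tight. Their formal version of the problem [5, Section 6.4] is to minimize worst-case regret among algorithms that, **for every $q$**, are within a constant factor of the minimax regret over benign environments with marginals $q$.

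Liu, Attias, and Roy [12] solved the version in which regret is first maximized over $q$. They combine benign regret $\tilde O(\sqrt{nT})$ with worst-case regret $\tilde O(K\sqrt{T/n})$, and prove that this is optimal up to logarithms. In that version the exponent $3/4$ is avoidable, and adaptation is essentially free when $K=n=2$.

The original version behaves differently. Let two actions make a binary $Z$ equal to one with probabilities $1/2\pm\gamma$. In a benign environment, the experimenter only needs to learn which value of $Z$ is better. Either action reveals this, and the minimax regret is of order $\gamma\sqrt T$. In contrast, ruling out a direct effect of size $\delta$ takes about $\delta^{-2}$ plays of the action that looks worse, and each play can cost about $\min\{\gamma,\delta\}$. When $\gamma=T^{-1/4}$, this is affordable only if $\delta\gtrsim T^{-1/4}$. A missed effect of that size costs $T^{3/4}$.

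**Contributions.** (a) For every $q$, we determine the Pareto frontier between benign and worst-case regret up to universal constants (Theorem 4.3). (b) We deduce that staying within a factor $\lambda$ of the benign minimax regret for every $q$ costs worst-case regret of order $\sqrt{K/\lambda}\,T^{3/4}$, truncated to $[\sqrt{KT},T]$, and we extend this to approximate marginals (Theorem 4.4). (c) We prove that HAC-UCB is within a factor $O(n\sqrt{\log T})$ of the benign minimax regret for every $q$ (Theorem 5.1). Hence any improvement of its exponent makes benign regret polynomially worse for some $q$. (d) We show that for fixed $K$, strict adaptivity fails by a factor of exactly order $T^{1/6}$ (Corollary 5.3).

**Impact.** The hard instances are those in which interventions move $Z$ only slightly. There, an action's effect through $Z$ is far easier to estimate than its total effect, so the causal assumption is especially valuable. Bounds stated in terms of $K$ and $n$ alone register neither this value nor the cost of verifying the assumption.

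## 2 Preliminaries

### 2.1 Problem Setting

Let $|\mathcal A|=K\ge2$, $|\mathcal Z|=n\ge2$, and $T\ge K$. An *environment* $\nu$ assigns to each action $a$ a law $\nu_a$ on $\mathcal Z\times[0,1]$. On round $t$, a policy chooses $A_t$ from the past and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. Write $\mu_a$ for the mean reward of $a$, $\mu^*=\max_a\mu_a$, and $\Delta_a=\mu^*-\mu_a$. If $N_a$ is the number of plays of $a$, the regret is
$$R_\nu(\pi)=\sum_a\Delta_a\,\mathbb E N_a .$$
Policies may randomize. Our results for exact marginals also hold, with the same proofs, if all policies must be deterministic as in [5].

Policies may depend on $T$, on marginals $q=(q_a)_{a\in\mathcal A}$, and on an accuracy $\varepsilon\in[0,2]$. Following [5], marginals $x$ are *$\varepsilon$-close* to $q$ if $\max_a\|x_a-q_a\|_1\le\varepsilon$. Let $\mathcal E$ be the set of environments whose $Z$-marginals are $\varepsilon$-close to $q$. Let $\mathcal B\subseteq\mathcal E$ contain those that are conditionally benign. In a benign environment with marginals $x$, we have $\mu_a=\langle x_a,m\rangle$, where $m(z)=\mathbb E[Y\mid Z=z]$. Define
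$$B(\pi)=\sup_{\nu\in\mathcal B}R_\nu(\pi),\qquad W(\pi)=\sup_{\nu\in\mathcal E}R_\nu(\pi),\qquad V=\inf_\pi B(\pi).$$

**Definition 2.1.** The *Pareto frontier* is $F(\beta)=\inf\{W(\pi):B(\pi)\le\beta\}$. A policy is *$\lambda$-competitive* if $B(\pi)\le\lambda V$. The *price of adaptivity* is $P_\lambda=F(\lambda V)$.

**Definition 2.2.** The *diameter* is $D=\max_x\max_{a,a'}\mathrm{TV}(x_a,x_{a'})$, where $x$ ranges over the marginals that are $\varepsilon$-close to $q$.

We suppress the dependence of these quantities on $(q,\varepsilon,T)$. Every gap of every environment in $\mathcal B$ is at most $D$. Condition (6.2) of [5] asks an algorithm to be $\lambda$-competitive at $\varepsilon=0$, with one $\lambda$ for all inputs. The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise.

### 2.2 Specific Algorithms

Let $\hat m_t(z)$ be the average reward observed together with $z$ before round $t$, or zero if there is none. Let $n_t(z)$ be the larger of one and the number of such observations. C-UCB [13] plays a maximizer of $\langle q_a,\bar m_t\rangle$, where
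$$\bar m_t(z)=\hat m_t(z)+\sqrt{\log T/n_t(z)}.$$
HAC-UCB [5] first explores uniformly for at most $5\sqrt T+2K$ rounds, and replaces $q$ if the data contradict it. It then follows C-UCB until a test rejects the benign property, after which it follows UCB.

Our upper bounds use a different algorithm, which audits an arbitrary base policy. It treats the base policy as an additional arm, as in [2, 6], and uses indices in the style of MOSS and unbalanced MOSS [3, 10].

> **Algorithm 1: Audit$(\pi_0,\delta)$.** Set $b=144\,\delta T$. On each round, choose the option with the largest index. An option that has never been chosen has index $+\infty$.
>
> - **Delegate.** Play the action proposed by $\pi_0$ and give it the observation. After $i$ delegations with total reward $S_i$, the index is $(S_i+b)/i$.
> - **Audit $a$.** Play $a$ without informing $\pi_0$. After $s$ audits of $a$ with average reward $\hat\mu_{a,s}$, the index is $U_{a,s}=\hat\mu_{a,s}+\sqrt{s^{-1}\log_+(1/(s\delta^2))}$.

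Here $\log_+=\max\{\log,0\}$, and ties are broken in a fixed order.

## 3 The Value of a $d$-Separator

We first determine how small $V$ can be, given the diameter and the accuracy. Proofs are in Appendix A.

**Lemma 3.1.** *(a) Let $x$ be $\varepsilon$-close to $q$, let $S\subseteq\mathcal Z$, and suppose $u=\max_ax_a(S)>0$. With $r=u-\min_ax_a(S)$,*
$$V\ge\frac r{32}\min\{T,\sqrt{T/u}\}.$$
*In particular, $V\ge D\sqrt T/32\ge\varepsilon\sqrt T/64$.*

*(b) If $n\ge3$, then $V\ge\min\{\varepsilon T,\sqrt{\varepsilon T}\}/64$.*

Part (b) holds because, once $Z$ has three values, some nonconstant $m$ always makes two actions tie for best. The error in the marginals then decides the tie. For binary $Z$ such ties can be avoided. Accordingly, we set
$$\sigma=\varepsilon\ \text{ if } n=2,\qquad \sigma=\sqrt\varepsilon\ \text{ if } n\ge3 .$$

**Lemma 3.2.** *Let $\varepsilon\le1/(128n)$, and let $\gamma\in(0,1/8]$ satisfy $\gamma\ge2\sigma$. There exists $q$ with $D\ge2\gamma$ and $V\le C_1\gamma\sqrt T$. One may take $C_1=84$ if $n=2$ or $\varepsilon=0$. Otherwise $C_1$ depends only on $n$.*

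## 4 Analysis of the Pareto Frontier

We next quantify the exploration forced by a worst-case guarantee of $\delta T$. Proofs are in Appendix B. Define
$$H_\delta(\Delta)=\frac{\log(e+\Delta/\delta)}{(\Delta+\delta)^2},\qquad \Phi_\delta(\nu)=\sum_a\Delta_aH_\delta(\Delta_a).$$
Since $\log(e+y)\le1+y$ for $y\ge0$,
$$\Phi_\delta(\nu)\le\delta^{-2}\sum_a\min\{\Delta_a,\delta\}.\tag{4.1}$$
Call $\nu$ *regular* if, given any action and any value of $Z$, the reward is Bernoulli with mean in $[1/4,3/4]$.

**Lemma 4.1.** *Let $0<\delta\le1/400$ and $W(\pi)\le\delta T$. With $c_0=2^{-19}$, every regular $\nu\in\mathcal E$ and every action $a$ satisfy*
$$\mathbb EN_a\ge c_0\min\{T,H_\delta(\Delta_a)\}.$$

Thus, if also $\delta\ge T^{-1/2}$, the guarantee costs at least $c_0\Phi_\delta(\nu)$ in every regular $\nu\in\mathcal E$. Algorithm 1 matches this cost.

**Theorem 4.2.** *Let $\sqrt{K/T}\le\delta\le1$, let $\pi_0$ be any policy, and let $\pi=\mathrm{Audit}(\pi_0,\delta)$. In every environment $\nu$,*
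$$R_\nu(\pi)\le\min\Big\{\tfrac54R_\nu(\pi_0)+45\,\Phi_\delta(\nu),\ 202\,\delta T\Big\}.$$

The supremum of $\Phi_\delta$ over $\mathcal B$ turns out to have order $K\min\{D,\delta\}/\delta^2$, whatever the geometry of $q$. This gives the frontier.

**Theorem 4.3.** *For every $q$ and $\varepsilon$, and every $\beta>0$ with $\beta\ge2V$,*
$$F(\beta)\asymp\sqrt{KT}\ \vee\ \min\Big\{T,\ \frac{KT}\beta,\ T\sqrt{\frac{KD}\beta}\Big\}.$$
*The policy attaining the upper bound satisfies it in every environment, including those whose marginals are far from $q$.*

The term $KT/\beta$ is the trade-off found in [10, 12]. When $\beta<K/D$, it is replaced by a smaller term that scales as $\beta^{-1/2}$. Combining the frontier with Section 3 answers the question of [5].

**Theorem 4.4 (Main Result).** *For all $\lambda\ge2$ and $\varepsilon\le1/(128n)$, with the convention $1/0=\infty$,*
$$\sup_qP_\lambda\asymp\sqrt{KT}\ \vee\ \min\Big\{T,\ \sqrt{\frac K\lambda}\,T^{3/4},\ \frac{K\sqrt T}{\lambda\sigma}\Big\}.$$
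*The constants are universal, except that the one in the lower bound depends on $n$ when both $n\ge3$ and $\varepsilon>0$. In particular, for $\varepsilon=0$, $T\ge K^2$, and every $n\ge2$,*
$$\sup_qP_2\asymp\sqrt K\,T^{3/4}.$$

**Remark 4.5.** For fixed $\lambda$ and $n$, the rate $\sqrt K\,T^{3/4}$ lasts until $\varepsilon\asymp\sqrt K\,T^{-1/4}$ when $n=2$, and until $\varepsilon\asymp KT^{-1/2}$ when $n\ge3$. Up to a logarithmic factor, the first threshold is the largest error covered by the benign guarantee in [5, Theorem 4.7].

**Remark 4.6.** The maximizing $q$ depends on $T$, as do the marginals in the lower bound of [5]. For the marginals constructed in Lemma 3.2 with $\varepsilon=0$ and a fixed $\gamma$, Theorem 4.3 gives
$$P_2\asymp\min\{T,\ \sqrt K\,T^{3/4},\ K\sqrt T/\gamma\}.$$
So one fixed family exhibits the exponent $3/4$ throughout $K^2\le T\le K^2/\gamma^4$, and the exponent $1/2$ afterwards.

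## 5 Consequences for Adaptivity

Throughout this section, $\varepsilon=0$. Proofs are in Appendix C.

### 5.1 Near-Optimality of HAC-UCB

The benign guarantee proved in [5] does not depend on $q$. The algorithm itself does much better than that guarantee.

**Theorem 5.1.** *If $T\ge25K^2$, then for every $q$, HAC-UCB is $320\,n\sqrt{\log T}$-competitive.*

**Corollary 5.2.** *Let $n=2$, $T\ge25K^2$, and $L\ge1$. Suppose that for every $q$, an algorithm's benign regret $B$ is at most $L$ times that of HAC-UCB. Then for some $q$, its worst-case regret satisfies*
$$W\gtrsim\sqrt{K/L}\;T^{3/4}(\log T)^{-1/4}.$$

For constant $L$, this is within a factor $(\log T)^{5/4}$ of the upper bound for HAC-UCB. It also shows that any algorithm with worst-case regret $\tilde O(K\sqrt T)$, including that of [12], has benign regret $\tilde\Omega(\sqrt T/K)$ times that of HAC-UCB for some $q$.

### 5.2 The Distance from Strict Adaptivity

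Let $\Lambda(q)$ be the infimum of those $\lambda$ for which some policy satisfies both $B(\pi)\le\lambda V$ and $W(\pi)\le\lambda\inf_{\pi'}W(\pi')$. Strict adaptivity [5, Definition 6.1] would require $\Lambda$ to be bounded.

**Corollary 5.3.** *If $D>0$, then*
$$\Lambda(q)\asymp\min\Big\{\sqrt{T/K},\ \big(\sqrt{KT}/V\big)^{1/2},\ \big(DT/V\big)^{1/3}\Big\}.$$
*Consequently, $\sup_q\Lambda(q)\asymp\min\{\sqrt{T/K},\,T^{1/6}\}$.*

The impossibility results of [5, 12] need $K/n$ to grow. Corollary 5.3 gives a gap polynomial in $T$ already for $K=n=2$.

### 5.3 Pareto-Adaptive Optimality

Call an algorithm *competitive* if it is $\lambda$-competitive on all inputs for some $\lambda$. Definition 6.3 of [5] seeks a competitive algorithm whose $W$ is, on all inputs, within a constant factor of that of every competitive rival. Whether one exists depends on the order of the quantifiers.

**Corollary 5.4.** *There is a $2$-competitive algorithm that, for all $q$ and $T\ge K$, has $W$ at most $O(\lambda)$ times that of any $\lambda$-competitive rival, $\lambda\ge2$. No competitive algorithm achieves such a comparison with a constant independent of the rival.*

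## 6 Related Work

The closest work is Liu, Attias, and Roy [12]. After maximizing over $q$, they show that benign and worst-case regret have product $KT$ along the frontier, up to logarithmic factors, for benign regret at least $\sqrt{nT}$. They also give upper bounds for approximate marginals and show that some knowledge of the marginals is necessary. Our results are consistent with theirs. We treat each $q$ separately, including benign budgets below $\sqrt T$, which is where the exponent $3/4$ arises. The product trade-off goes back to Lattimore [10], who studied the cost of favouring particular arms.

It is known that overlapping marginals make the benign problem easier. Nair, Patil, and Sinha [14] obtain bounded instance-dependent regret under a common support condition. Eldowa et al. [8] give upper bounds that shrink as the marginals approach one another, with nearly matching lower bounds for several families. For $\varepsilon=0$, Lemmas 3.1(a) and 3.2 are elementary instances of that phenomenon. Drazkowski et al. [7] adapt between stochastic and adversarial losses. These guarantees all assume that $Z$ separates the action from the reward.

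Combining bandit algorithms was studied by Agarwal et al. [1], and index-based combiners appear in [2, 6]. The comparisons in those works carry overheads that do not vanish with $D$, whereas our benign budget can be of order $D\sqrt T$. The concentration estimates in Appendix B.2 follow the analysis of MOSS in [10, 11]. Lemma 4.1 uses the standard change of measure [9, 11], as do the lower bounds of [5, 12].

## 7 Discussion

Under the definition of adaptivity in [5], the worst-case bound for HAC-UCB can be improved by removing the factor $\sqrt n\log T$, and no further. More generally, the frontier depends on the marginals only through $V$ and $D$.

Two questions remain. First, attaining the frontier within constants for general $q$ requires a base policy that is minimax within a constant on $\mathcal B$. Such a policy exists by definition, but Theorem 5.1 supplies an efficient one only up to a factor $n\sqrt{\log T}$, and only for exact marginals. Second, we have not determined how the price depends on $n$ when $\varepsilon>0$.

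## A Proofs for Conditionally Benign Environments

### A.1 Standard Tools

For any policy, the KL divergence between the laws of the history under $\nu$ and $\nu'$ equals $\sum_a\mathbb E_\nu[N_a]\,\mathrm{KL}(\nu_a\|\nu'_a)$ [11, Lemma 15.1]. The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. In particular,
$$\mathrm{kl}(\tfrac12+h,\tfrac12-h)\le\tfrac{64}3h^2\qquad\text{for }0\le h\le\tfrac14.\tag{A.1}$$

**Lemma A.1.** *Suppose that $\nu^+$ and $\nu^-$ satisfy $\Delta^+_a+\Delta_a^-\ge g$ and $\mathrm{KL}(\nu_a^+\|\nu_a^-)\le1/(3T)$ for all $a$. Then every policy has regret at least $gT/4$ in one of them.*

*Proof.* By Pinsker's inequality, the two laws of $A_t$ are within $\sqrt{1/6}<1/2$ in total variation. The two expected gaps on round $t$ therefore sum to at least $g/2$. Sum over $t$. ∎

### A.2 Proof of Lemma 3.1

Write $e_z$ for the point mass at $z$.

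(a) For $h\le1/4$, let $\nu^\pm$ have marginals $x$ and
$$Y\mid Z\sim\mathrm{Ber}\big(\tfrac12\pm h\,\mathbb 1\{Z\in S\}\big).\tag{A.2}$$
Both environments are regular and belong to $\mathcal B$. Their gaps are $\Delta_a^+=h(u-x_a(S))$ and $\Delta_a^-=h(x_a(S)-u+r)$, so
$$\Delta_a^++\Delta_a^-=hr\qquad\text{for every }a.\tag{A.3}$$
Take $h=\frac18\min\{1,(uT)^{-1/2}\}$. By (A.1), $\mathrm{KL}(\nu^+_a\|\nu^-_a)\le\frac{64}3uh^2\le1/(3T)$, and Lemma A.1 gives the first claim.

Choosing $x$ and $S$ to attain the diameter gives $r=D$, and hence $V\ge D\sqrt T/32$. Finally, choose $z$ with $q_1(z)\ge q_2(z)$ and any $z'\ne z$. Mixing $e_z$ into $q_1$ and $e_{z'}$ into $q_2$, each with weight $\varepsilon/2$, shows that $D\ge\varepsilon/2$.

(b) Let $\mathcal M$ be the set of $m\in[0,1]^{\mathcal Z}$ with minimum $0$ and maximum $1$. For $n\ge3$, the nonconstant vectors in $\mathbb R^{\mathcal Z}$ form a connected set. Rescaling maps this set continuously onto $\mathcal M$, so $\mathcal M$ is connected.

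Suppose that $a\mapsto\langle q_a,m\rangle$ had a unique maximizer for every $m\in\mathcal M$. The maximizer would be locally constant, and hence constant. This is impossible, because one action cannot be the unique maximizer for both $m$ and $1-m$. We may therefore fix $m\in\mathcal M$ with two maximizers, say actions $1$ and $2$.

Choose $z_0,z_1$ with $m(z_i)=i$, and let $\omega_h=(\frac12+h)e_{z_1}+(\frac12-h)e_{z_0}$. Define $\nu^\pm\in\mathcal B$ by $Y=m(Z)$ and
$$x_1^\pm=(1-\tfrac\varepsilon2)q_1+\tfrac\varepsilon2\omega_{\pm h},\qquad x_a^\pm=(1-\tfrac\varepsilon2)q_a+\tfrac\varepsilon2\omega_0\quad(a\ne1).$$
Action $2$ is best among the actions other than $1$, and $\mu_1^\pm=\mu_2\pm\varepsilon h/2$. Thus $\Delta_a^++\Delta_a^-\ge\varepsilon h/2$ for every $a$. By joint convexity and (A.1), $\mathrm{KL}(\nu^+_a\|\nu^-_a)\le\frac{32}3\varepsilon h^2$. Apply Lemma A.1 with $h=\frac18\min\{1,(\varepsilon T)^{-1/2}\}$. ∎

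### A.3 Proof of Lemma 3.2

**The marginals.** Let $\mathcal Z=\{0,\dots,n-1\}$, and call $z\ge2$ *rare*. Let $w$ give mass $4\varepsilon$ to each rare value and split the remainder equally between $0$ and $1$. Form the list
$$w+\gamma(e_1-e_0),\qquad w-\gamma(e_1-e_0),\qquad w\pm2\varepsilon(e_z-e_0)\quad(z\text{ rare}).$$
Assign its first $J=\min\{K,2n-2\}$ entries to actions $1,\dots,J$, which we call *candidates*. Assign $w$ to any remaining actions. Then $D\ge\mathrm{TV}(q_1,q_2)=2\gamma$.

Fix $\nu\in\mathcal B$ with marginals $x$ and conditional means $m$. We have $\gamma\ge2\varepsilon$ and $|x_a(z)-q_a(z)|\le\varepsilon/2$. Therefore, for all $a,a'$,
$$\begin{aligned}x_a(z)&\ge\tfrac14, &|x_a(z)-x_{a'}(z)|&\le3\gamma &&(z=0,1),\\ \varepsilon\le x_a(z)&\le7\varepsilon, &|x_a(z)-x_{a'}(z)|&\le5\varepsilon &&(z\text{ rare}).\end{aligned}\tag{A.4}$$
For $v\in[0,1]^{\mathcal Z}$, let $M(v)=\max_z|v(z)-v(0)|\le1$. Then
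$$|\langle x_a-q_a,v\rangle|\le\varepsilon M(v).\tag{A.5}$$
If non-candidates exist, then the whole list is used, and some candidate has $\langle q_a-w,m\rangle\ge2\varepsilon M(m)$. By (A.5), it is at least as good as every non-candidate. So some candidate $a^*$ is optimal.

The regret of any policy equals
$$\mathbb E\sum_t\langle x_{a^*}-x_{A_t},m-\hat m_t\rangle+\mathbb E\sum_t\langle x_{a^*}-x_{A_t},\hat m_t\rangle.\tag{A.6}$$

**The first sum.** Suppose that $x_a(z)\ge\ell>0$ for all $a$. Let $t\ge2$ and $y=\ell(t-1)$. The number of observations of $z$ before round $t$ stochastically dominates $\mathrm{Bin}(t-1,\ell)$. It is therefore below $y/2$ with probability at most $e^{-y/8}$.

Since $\nu$ is benign, the rewards accompanying $z$ can be read in order from an i.i.d. sequence. Its running averages $\bar Y_s$ form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb E\sup_{s\ge k}(\bar Y_s-m(z))^2\le1/k$. Hence
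$$\mathbb E|\hat m_t(z)-m(z)|\le\sqrt{2/y}+e^{-y/8}\le3/\sqrt y.$$
Including $t=1$, these errors sum to at most $7\sqrt{T/\ell}$. By (A.4), the first sum in (A.6) is at most
$$84\gamma\sqrt T+35(n-2)\sqrt{\varepsilon T}.$$

**The second sum.** We now specify the policy. Let $g_t=\hat m_t(1)-\hat m_t(0)$. Call round $t$ *clear* if $n=2$ or $\gamma|g_t|\ge4\varepsilon$. On a clear round, play action $1$ if $g_t\ge0$ and action $2$ otherwise.

This action has $\langle q_a-w,\hat m_t\rangle=\gamma|g_t|$. If $n=2$, this is at least $2\varepsilon M(\hat m_t)$, while the value for every other action is at most $0$. If $n\ge3$, it is at least $4\varepsilon$, while the value for every other action is at most $2\varepsilon$. By (A.5), the chosen action maximizes $\langle x_a,\hat m_t\rangle$, so clear rounds contribute at most zero. If $n=2$ or $\varepsilon=0$, every round is clear and the proof is complete.

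Otherwise $\varepsilon\le\gamma^2/4$. On an unclear round, $|g_t|\le\gamma$, and the values $\langle x_a,\hat m_t\rangle$ differ by at most $10\varepsilon\le3\gamma^2$. If $\gamma\sqrt T<1$, arbitrary play on these rounds contributes at most $3\gamma\sqrt T$.

If $\gamma\sqrt T\ge1$, run Exp3 [4] over the candidates on the unclear rounds, with reward $X_t=\hat m_t(Z_t)-\hat m_t(0)$. We have $|X_t|\le1$. Given the past and any action, (A.4) bounds the second moment of $X_t$ by $\gamma^2+7n\varepsilon\le3n\gamma^2$.

Explicitly, let $\eta=1/(2J\gamma\sqrt T)$, and let $p_t(a)$ be proportional to $\exp(\eta\sum_{s<t}\hat X_s(a))$. Here and below, sums run over unclear rounds. Sample $A_t$ from $p'_t(a)=(1-\eta J)p_t(a)+\eta$, and set $\hat X_t(a)=X_t\mathbb 1\{A_t=a\}/p'_t(a)$. Since $|\eta\hat X_t(a)|\le1$, the exponential weights inequality gives
$$\sum_t\big(\hat X_t(a^*)-\langle p_t,\hat X_t\rangle\big)\le\frac{\log J}\eta+\eta\sum_t\langle p_t,\hat X_t^2\rangle.$$
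Take expectations and use $p_t\le2p'_t$. Playing $p'_t$ in place of $p_t$ costs at most $3\eta J\gamma^2$ per round. The second sum in (A.6) is therefore at most
$$\frac{\log J}\eta+6\eta Jn\gamma^2T+3\eta J\gamma^2T\le(2J\log J+3n+2)\gamma\sqrt T.$$
Since $J\le2n$ and $\sqrt\varepsilon\le\gamma/2$, the lemma follows. ∎

## B Proofs for the Pareto Frontier

### B.1 Proof of Lemma 4.1

Write $\Delta=\Delta_a\le1/2$, and set
$$g=\Delta/8+24\delta\le1/8,\qquad\theta=\frac{\Delta+g}{1-\mu_a}<1.$$
Obtain $\nu'$ from $\nu$ by independently replacing the reward of action $a$ with $1$ with probability $\theta$. The marginals of $Z$ are unchanged, so $\nu'\in\mathcal E$. Under $\nu'$, action $a$ has mean $\mu^*+g$, and every other action has gap at least $g$.

A conditional mean $p\in[1/4,3/4]$ becomes $p+\theta(1-p)$, so
$$\mathrm{KL}(\nu_a\|\nu_a')\le\frac{3\theta^2}{1-\theta}=\frac{3(\Delta+g)^2}{(1-\mu_a)(1-\mu^*-g)}\le96\cdot24^2(\Delta+\delta)^2.$$

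Let $E=\{N_a\le T/2\}$. Since $R_{\nu'}(\pi)\le\delta T$, we have $\mathbb P_{\nu'}(E)\le2\delta/g\le1/12$. If $\mathbb P_\nu(E)<1/2$, then $\mathbb E_\nu N_a\ge T/4$. Otherwise, data processing gives
$$\mathbb E_\nu[N_a]\,\mathrm{KL}(\nu_a\|\nu'_a)\ge\mathrm{kl}\Big(\frac12,\frac{2\delta}g\Big)\ge\frac12\log\Big(3+\frac\Delta{64\delta}\Big)\ge\frac18\log\Big(e+\frac\Delta\delta\Big).$$
The last step uses $(3+y/64)^4\ge e+y$ for $y\ge0$. The claim follows because $8\cdot96\cdot24^2<2^{19}$. ∎

### B.2 Concentration of the Audit Indices

Give each action an infinite i.i.d. sequence of audit observations, and fix an optimal action $a^*$. Define
$$\xi=\sup_{s\ge1}(\mu^*-U_{a^*,s})_+,\qquad\Gamma=\max\{\Delta_a:\Delta_a<2\xi+\delta\},$$
$$\kappa_a=\min\{s\ge1:U_{a,s}<\mu_a+(\Delta_a+\delta)/2\}.$$

**Lemma B.1.** *For $0<\delta\le1$,*
$$\mathbb E\xi\le4\delta,\qquad\mathbb E\Gamma\le\min\{9\delta,\,36\delta^2\Phi_\delta(\nu)\},\qquad\mathbb E\kappa_a\le44H_\delta(\Delta_a).$$

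*Proof.* Fix $y>0$. If $\mu^*-U_{a^*,s}>y$ for some $s\in[2^j,2^{j+1})$, then
$$s(\mu^*-\hat\mu_{a^*,s})>2^jy+\sqrt{2^j\log_+\big(1/(2^{j+1}\delta^2)\big)}.$$
By Hoeffding's maximal inequality, this has probability at most $2^{j+1}\delta^2e^{-2^jy^2}$. Summing over $j\ge0$,
$$\mathbb P(\xi>y)\le4\delta^2\int_0^\infty e^{-vy^2}\,dv=4\delta^2/y^2.$$
Integrating gives $\mathbb E\xi\le4\delta$, and hence $\mathbb E\Gamma\le9\delta$.

Next, we claim that $\mathbb P(\Delta_a<2\xi+\delta)\le36\delta^2/(\Delta_a+\delta)^2$. If $\Delta_a\le5\delta$, the right side is at least one. Otherwise the event implies $\xi>(\Delta_a+\delta)/3$, and the tail bound applies. Multiplying by $\Delta_a$ and summing gives $\mathbb E\Gamma\le36\delta^2\Phi_\delta(\nu)$.

Finally, let $g=\Delta_a+\delta\le2$. For $s\ge32H_\delta(\Delta_a)$, we have $\log_+(1/(s\delta^2))\le2\log(g/\delta)$, so the bonus in $U_{a,s}$ is at most $g/4$. For these $s$, Hoeffding's inequality gives $\mathbb P(\kappa_a>s)\le e^{-sg^2/8}$. Therefore
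$$\mathbb E\kappa_a\le1+32H_\delta(\Delta_a)+8/g^2\le44H_\delta(\Delta_a).\qquad∎$$

### B.3 Proof of Theorem 4.2

Generate a complete $T$-round run of $\pi_0$ in $\nu$, independently of the audit sequences. Let the $i$th delegation use the $i$th step of this run. This produces the correct law for Algorithm 1, and defines $S_i$ for all $i\le T$. Abbreviate $R_0=R_\nu(\pi_0)$ and $\Phi=\Phi_\delta(\nu)$.

**Delegated rounds.** These form a prefix of the run and gaps are nonnegative, so they contribute at most $R_0$.

For a second bound, let $N$ be their number. The event $\{N\ge i\}$ is determined by the audit sequences and the first $i-1$ steps of the run. The contribution of these rounds thus equals $\mathbb E[N\mu^*-S_N]$. The index of $a^*$ is always at least $\mu^*-\xi$. If $N\ge2$, comparing indices at the last delegation gives
$$S_{N-1}+b\ge(N-1)(\mu^*-\xi).$$
So $N\mu^*-S_N\le b+T\xi+1$, which also holds when $N\le1$. Delegated rounds therefore contribute at most
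$$\min\{R_0,\ b+4\delta T+1\}.\tag{B.1}$$

**Audit rounds.** Let $G$ be the event that $S_i\ge i\mu^*-b/2$ for all $i\le T$. On $G$, the delegation index is always at least $\mu^*+b/(2T)\ge\mu^*+\delta/2$. This exceeds $U_{a,\kappa_a}$, so each action $a$ is audited at most $\kappa_a$ times.

Off $G$, an action can be audited more than $\kappa_a$ times only if $U_{a,\kappa_a}\ge\mu^*-\xi$. This implies $\Delta_a<2\xi+\delta$, and hence $\Delta_a\le\Gamma$.

The event $G$ depends only on the run of $\pi_0$, so it is independent of $\Gamma$. By Lemma B.1, audit rounds contribute at most
$$44\Phi+T\,\mathbb E[\Gamma]\,\mathbb P(G^c).\tag{B.2}$$

**The worst-case bound.** By (4.1), $\Phi\le K/\delta\le\delta T$. Also $1\le\delta T$. The sum of (B.1) and (B.2) is thus at most $(144+4+1+44+9)\delta T=202\,\delta T$.

**The comparison with $\pi_0$.** The process $i\mu^*-S_i$ is the sum of two terms. One is the cumulative gap, which is nondecreasing and has terminal mean $R_0$. The other is a martingale with terminal variance at most $T/4$. Markov's inequality and Doob's maximal inequality, each at level $b/4$, give
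$$\mathbb P(G^c)\le4R_0/b+4T/b^2.$$
Using one bound on $\mathbb E\Gamma$ for each term,
$$T\,\mathbb E[\Gamma]\,\mathbb P(G^c)\le\frac{36\delta T}bR_0+\frac{144\delta^2T^2}{b^2}\Phi\le\frac{R_0}4+\Phi.$$
The sum of (B.1) and (B.2) is therefore at most $\frac54R_0+45\Phi$. ∎

### B.4 Proof of Theorem 4.3

Let $\rho=\min\{K/\beta,\sqrt{KD/\beta}\}$. We must show that $F(\beta)/T\asymp\sqrt{K/T}\vee\min\{1,\rho\}$.

**Upper bound.** Since $V\le\beta/2$ and $\beta>0$, some $\pi_0$ has $B(\pi_0)\le3\beta/5$. Set $\delta=\sqrt{K/T}\vee180\rho$. If $\delta>1$, then $\rho>1/180$, and $\pi_0$ itself suffices because its regret never exceeds $T$.

Otherwise, let $\pi=\mathrm{Audit}(\pi_0,\delta)$. Gaps in $\mathcal B$ are at most $D$, so Theorem 4.2 and (4.1) give
$$B(\pi)\le\frac{3\beta}4+45\min\Big\{\frac K\delta,\frac{KD}{\delta^2}\Big\}\le\beta.$$
The regret of $\pi$ is at most $202\,\delta T$ in every environment.

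**Lower bound.** Suppose that $B(\pi)\le\beta$ and $W(\pi)\le\delta T$ with $\delta>0$. We may assume $\delta\le1/400$, since otherwise the claim is immediate.

First take marginals $q$ and Bernoulli rewards that are independent of $Z$. Give one action mean $1/2$ and the others mean $1/2-\Delta$, where $\Delta=\frac14\sqrt{K/T}$. If $\delta\le\Delta$, then Lemma 4.1 gives
$$\delta T\ge c_0(K-1)\Delta\min\{T,4T/K\}\ge c_0\Delta T.$$
So in all cases $\delta\gtrsim\sqrt{K/T}$. This finishes the proof if $D=0$.

If $D>0$, choose $x$ and $S$ with $r=D$, and take the environments (A.2) with $h=\min\{1/4,\delta/D\}$. By (A.3), all their gaps are at most $\delta$. Since $\delta\gtrsim T^{-1/2}$, Lemma 4.1 gives $\mathbb EN_a\gtrsim\delta^{-2}$ for every $a$ in both environments. Adding the two regrets and using (A.3) again,
$$2\beta\ge R_{\nu^+}(\pi)+R_{\nu^-}(\pi)\gtrsim\frac{KhD}{\delta^2}\ge\frac14\min\Big\{\frac K\delta,\frac{KD}{\delta^2}\Big\}.$$
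Hence $\delta\gtrsim\rho$. ∎

### B.5 Proof of Theorem 4.4

**Upper bound.** If $D=0$, then every policy has $B=0$, so $F$ is constant and $P_\lambda\asymp\sqrt{KT}$. Otherwise $V>0$, and we apply Theorem 4.3 with $\beta=\lambda V$. By Lemma 3.1(a),
$$T\sqrt{KD/(\lambda V)}\le\sqrt{32K/\lambda}\;T^{3/4}.$$
If $n=2$ or $\varepsilon T\ge1$, Lemma 3.1 also gives $V\ge\sigma\sqrt T/64$, so that
$$KT/(\lambda V)\le64K\sqrt T/(\lambda\sigma).$$

In the remaining case, $\sigma<T^{-1/2}$, so the last term in the theorem is at least $KT/\lambda$. It can then be deleted without changing the expression. Indeed, $\sqrt{K/\lambda}\,T^{3/4}$ is at most $KT/\lambda$ if $\lambda\le\sqrt T$, and is at most $\sqrt{KT}$ otherwise.

**Lower bound.** Take $q$ from Lemma 3.2. Then
$$T\sqrt{\frac{KD}{\lambda V}}\ge\sqrt{\frac{2K}{C_1\lambda}}\;T^{3/4},\qquad\frac{KT}{\lambda V}\ge\frac{K\sqrt T}{C_1\lambda\gamma}.$$
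If $\varepsilon>0$, choose $\gamma=2\sigma$, which is at most $1/8$ by the assumption on $\varepsilon$. If $\varepsilon=0$, choose $\gamma$ so small that the second bound exceeds $T$. Theorem 4.3 completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Fix $\nu\in\mathcal B$. We use the following fact from [5, Lemmas B.1, B.2, and B.4, and Appendix B.5]. In a benign environment with exact marginals, with probability at least $1-(4K+2n)/T$, HAC-UCB keeps $q$, never switches to UCB, and satisfies
$$0\le\bar m_t(z)-m(z)\le2\sqrt{\log T/n_t(z)}\qquad\text{for all }t,z.$$
Gaps are at most $D$ and $K\le\sqrt T/5$. Exploration therefore costs at most $6D\sqrt T$, and the failure event costs at most $D(\sqrt T+2n)$.

Let $u_z=\max_aq_a(z)$, $\ell_z=\min_aq_a(z)$, and $r_z=u_z-\ell_z$. Discard any $z$ with $u_z=0$. For every action, $q_a(z)-\ell_z\le(r_z/u_z)q_a(z)$. On the event above, each round after exploration satisfies
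$$\Delta_{A_t}\le\langle q_{A_t}-q_{a^*},\bar m_t-m\rangle\le2\sqrt{\log T}\sum_z\frac{r_z}{u_z}\,\frac{q_{A_t}(z)}{\sqrt{n_t(z)}},$$
where the first step uses that $A_t$ maximizes $\langle q_a,\bar m_t\rangle$.

The right side is nonnegative, so we may sum it over all rounds and drop the event. Let $N_z$ be the total number of observations of $z$, so that $\mathbb EN_z\le u_zT$. Then
$$\mathbb E\sum_t\frac{q_{A_t}(z)}{\sqrt{n_t(z)}}=\mathbb E\sum_t\frac{\mathbb 1\{Z_t=z\}}{\sqrt{n_t(z)}}\le\mathbb E\min\{N_z,2\sqrt{N_z}\}\le2\min\{u_zT,\sqrt{u_zT}\}.$$
The regret is therefore at most
$$7D\sqrt T+2nD+4\sqrt{\log T}\sum_zr_z\min\{T,\sqrt{T/u_z}\}.$$
Apply Lemma 3.1(a) to the diameter and to each singleton $S=\{z\}$. The display is then at most $32V(7+2n+4n\sqrt{\log T})\le320\,n\sqrt{\log T}\,V$. ∎

### C.2 Proofs of the Corollaries

*Corollary 5.2.* By Theorem 5.1, the algorithm is $640L\sqrt{\log T}$-competitive for every $q$. Apply Theorem 4.4 with this value of $\lambda$, noting that $T\ge K^2$. ∎

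*Corollary 5.3.* Theorem 4.3 with $\beta=2T$ gives $\inf_\pi W(\pi)\asymp\sqrt{KT}$ for every $q$. Let $\lambda_0$ be the minimum in the statement. For $\lambda>0$, the inequality
$$\min\Big\{T,\ \frac{KT}{\lambda V},\ T\sqrt{\frac{KD}{\lambda V}}\Big\}\le\lambda\sqrt{KT}$$
is equivalent to $\lambda\ge\lambda_0$. Also $\lambda_0\gtrsim1$, because $V\le DT$ and $V\lesssim\sqrt{KT}$.

Any feasible $\lambda$ is at least one and satisfies $P_{2\lambda}\lesssim\lambda\sqrt{KT}$. Theorem 4.3 then gives $\lambda\gtrsim\lambda_0$. Conversely, for $\lambda=2\vee\lambda_0$, the same theorem gives $P_\lambda\lesssim\lambda\sqrt{KT}$, so a constant multiple of $\lambda$ is feasible.

For the supremum, marginals with $D=0$ have $\Lambda=1$. For all others, Lemma 3.1 gives $DT/V\le32\sqrt T$. The marginals of Lemma 3.2 have $DT/V\gtrsim\sqrt T$, and $\sqrt{KT}/V\to\infty$ as $\gamma\to0$. ∎

*Corollary 5.4.* On each input, choose a $2$-competitive policy with $W\le2P_2$. Theorem 4.3 gives $P_2\lesssim\lambda P_\lambda$ for all $\lambda\ge2$, which proves the first claim. On inputs outside our standing assumptions, any $2$-competitive policy may be used.

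For the second claim, fix a $\lambda$-competitive algorithm with $\lambda\ge2$, and let $K=n=2$. By Theorem 4.4, for every large $T$ there is a $q$ on which it has $W\gtrsim T^{3/4}/\sqrt\lambda$. For any $\lambda'\ge2$, the same theorem gives a $\lambda'$-competitive rival with $W\lesssim T^{3/4}/\sqrt{\lambda'}$ for all $q$ and all large $T$. The ratio is unbounded as $\lambda'\to\infty$. ∎
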